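# Generic growth rates for the condition numbers of block Toeplitz band matrices with variable coefficients, and space-time IgA on graded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block Toeplitz band matrices whose blocks vary continuously along the diagonals. The symbol is assumed regular, a nondegeneracy condition which keeps its characteristic roots from escaping to zero or infinity. First, we determine the exact exponential rate of each of the smallest singular values, and hence of the condition number, in terms of the moduli of these roots. The formula holds almost surely under vanishing, subexponentially small noise in the band. Without noise, it holds for almost every smooth regular symbol with respect to suitable Gaussian measures, but it fails on an open set of analytic symbols. Second, we give deterministic criteria for exponential and for at most linear growth, allowing modified boundary rows. These are applied to three space-time spline discretizations of the wave equation, with smoothly graded time meshes, a time-dependent wave speed and a fixed Courant parameter.

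## 1 Introduction

We are concerned with the asymptotic conditioning of the matrices
$$T_n(A)=\big(A_{i-j}(j/n)\big)_{i,j=0}^{n-1},\qquad A(x,t)=\sum_{s=-k}^{m}A_s(x)\,t^s, \tag{1.1}$$
where the $A_s:[0,1]\to\mathbb C^{N\times N}$ are continuous. They form banded block generalized locally Toeplitz (GLT) sequences [4]. Such sequences arise, for instance, when the wave equation
$$\partial_\tau^2U-c(\tau)^2\Delta U=F \tag{1.2}$$
is discretized by isogeometric analysis (IgA) on a graded time mesh.

For constant coefficients, the scalar case is treated in [2, 3]. Bogoya, Böttcher, Ferrari, Grudsky and Serra-Capizzano [1] pass to blocks. They relate bounded, polynomial and exponential growth to the roots of $\det A$, and apply this to the space-time methods of [17, 18] with intermediate regularity. They close by proposing an extension to graded meshes and variable coefficients. That is the problem taken up here.

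GLT theory describes the bulk of the singular values, but does not see a finite number of small ones. Uniform invertibility and the number of small singular values are studied in [5]. For scalar symbols, Trefethen and Chapman [6] show that a twist condition forces exponential growth of the inverses. Exact rates are known for first order differential operators [7], and for Witten Laplacians, where they are lengths of persistence bars [8]. Dense random perturbations of certain matrices (1.1) are analyzed in [9]. We know of no general formula for the rate in (1.1). The obstacle is that the moduli of the roots cross as $x$ varies, and the frozen symbol does not say how the corresponding modes interact.

Order the roots $z_l(x)$ of $t^{kN}\det A(x,t)$ by modulus, and put $q=kN$. We show that, generically for regular symbols,
$$\lim_{n\to\infty}\frac{\log\kappa(T_n(A))}{n}=\max\Big\{\sup_I\int_I\log|z_q(x)|\,dx,\ \ \sup_I\int_I\log\frac1{|z_{q+1}(x)|}\,dx\Big\}, \tag{1.3}$$
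where $I$ runs over the subintervals of $[0,1]$.

### Main novelties

All statements concern regular symbols, as defined in Subsection 2.1.

- We prove (1.3), and a formula for every further small singular value, almost surely in two models: small noise in the band, and random smooth symbols without noise (Theorem 3.5). For invertible outer blocks and $k,m\ge1$, the limiting eigenvalue distribution follows (Corollary 3.6).
- We show that (1.3) fails on an open set of analytic symbols (Theorem 3.7).
- We prove, without genericity, that the growth is at least exponential whenever the right side of (1.3) is positive. Upper bounds are obtained under a gap condition and conditions at the two ends (Theorems 4.1–4.3).
- We extend the stability analysis in [1] of the wave equation to smoothly graded meshes and variable speed, including the true boundary rows. This covers the degree–regularity pairs $(2,0)$, $(3,0)$, $(3,1)$ at a fixed Courant parameter (Theorem 5.2).

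The paper is arranged as follows. Section 2 collects preliminaries. Section 3 contains the generic results and Section 4 the deterministic ones. Section 5 deals with space-time methods, and Section 6 lists conclusions and open problems.

## 2 Preliminaries

This section introduces the matrices and the exponents, and records two elementary tools.

### 2.1 Band sequences and their exponents

Let $k,m\ge0$ and $b=k+m\ge1$. Put $D=bN$, $q=kN$ and $S(x,t)=t^kA(x,t)$.

A *band sequence with symbol $A$* is a sequence of matrices $T_n=(B^{(n)}_{ij})_{i,j=0}^{n-1}$ with uniformly bounded $N\times N$ blocks, vanishing unless $-k\le i-j\le m$, such that for some fixed $L\ge b$
$$\max\big\{\|B^{(n)}_{ij}-A_{i-j}(j/n)\|:\ L\le j<n-L\big\}\to0. \tag{2.1}$$
The scalar entries of the blocks with $-k\le i-j\le m$ are the *band entries*. We write $\sigma_1\le\sigma_2\le\cdots$ for the singular values and $\kappa(T_n)=\|T_n\|/\sigma_1(T_n)$.

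We call $A$ *regular* if there are integers $l_0\le q\le l_1$, independent of $x$, such that
$$\det S(x,t)=d(x)\,t^{l_0}\prod_{l=l_0+1}^{l_1}(t-z_l(x)),\qquad d(x)\ne0,\quad 0<|z_{l_0+1}(x)|\le\dots\le|z_{l_1}(x)|.$$
Invertibility of $A_{-k}(x)$ and $A_m(x)$ for all $x$ is sufficient, but not necessary. We set $z_l=0$ for $l\le l_0$ and $z_l=\infty$ for $l>l_1$. For a regular symbol, $\|T_n\|$ is bounded and eventually bounded away from zero.

Define the continuous functions
$$f_l=\log|z_l|\quad(l_0<l\le q),\qquad f_l=-\log|z_l|\quad(q<l\le l_1).$$
Thus $f_l(x)>0$ means that the $l$th root is on the wrong side of the unit circle. Put $\Gamma_0=0$ and
$$\Gamma_j(A)=\sup\sum_{\nu}\int_{I_\nu}f_{l_\nu}(x)\,dx. \tag{2.2}$$
The supremum is over all families of at most $j$ pairs $(I_\nu,l_\nu)$ in which intervals $I_\nu$ carrying the same index are disjoint. In particular, $\Gamma_1$ is the right side of (1.3).

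Finally, let
$$g_l=|d|\prod_{l<i\le l_1}|z_i|\quad(l_0\le l\le l_1),\qquad G(A)=\int_0^1\log g_q(x)\,dx,$$
and let $g_l=0$ for all other $l$.

**Lemma 2.1.** *The number $G+\Gamma_j$ is the supremum of $\int_0^1\log g_{l(x)}(x)\,dx$ over the step functions $l:[0,1]\to\{l_0,\dots,l_1\}$ whose extension by $q$ has total variation at most $2j$.*

*Proof.* The quantity $\log(g_l/g_q)$ equals $\sum_{q<i\le l}f_i$ for $l\ge q$ and $\sum_{l<i\le q}f_i$ for $l\le q$. The sets $\{l(x)\ge i\}$ for $i>q$ and $\{l(x)<i\}$ for $i\le q$ consist altogether of at most $j$ intervals. This gives one inequality.

Conversely, take a family in (2.2). Suppose that $x$ lies in $\alpha$ intervals with index above $q$ and in $\beta$ of the others, and put $l(x)=q+\alpha-\beta$. This step function is admissible. The total integrand in (2.2) at $x$ is at most $\log(g_{q+\alpha}/g_q)+\log(g_{q-\beta}/g_q)$. Since $\log g_l$ is concave in $l$, this is at most $\log(g_{l(x)}/g_q)$. ∎

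### 2.2 Recurrences with frozen coefficients

For fixed $x$, consider
$$\sum_{s=-k}^mA_s(x)u_{i-s}=0. \tag{2.3}$$
We use the following consequences of the Smith form [13].

- The solutions on $\mathbb Z$ are the sums of *modes* $p(j)z^{-j}$, where $z$ is a finite nonzero root and $p$ a vector polynomial. For a simple root, $p$ is a constant null vector of $S(x,z)$.
- On a half-line, finitely supported solutions may have to be added.
- Suppose no root has modulus $R>0$. The solutions $(u_j)_{j\ge0}$ of the equations $i\ge m$ with $u_j=O(R^{-j})$ form a space of dimension $\#\{1\le l\le D:|z_l(x)|>R\}$.

### 2.3 Products of slowly varying matrices

**Lemma 2.2.** *Let $M(x)$ be a continuous square matrix function with spectral radius $r(x)$, and let $\max_j\|M_{n,j}-M(j/n)\|\to0$. Put $\Pi=M_{n,\beta-1}\cdots M_{n,\alpha}$ and fix $\varepsilon>0$. For large $n$ the following hold, with constants independent of $n,\alpha,\beta$.*

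(a) $\|\Pi\|\le C\prod_{\alpha\le j<\beta}(r(j/n)+\varepsilon)$.

(b) *If $r>0$ on $[0,1]$, there is a finite partition of $[0,1]$ into intervals such that $\|\Pi\|\ge c\prod_{\alpha\le j<\beta}e^{-\varepsilon}r(j/n)$, with $c>0$, whenever $\alpha/n$ and $\beta/n$ lie in the same interval.*

*Proof.* (a) For each $x_0$, choose a norm in which $\|M(x_0)\|<r(x_0)+\varepsilon/2$. In this norm $\|M_{n,j}\|\le r(j/n)+\varepsilon$ for $j/n$ near $x_0$ and large $n$. By compactness, the norm has to be changed only a bounded number of times.

(b) Split the space as $E\oplus F$, where $E$ belongs to the eigenvalues of $M(x_0)$ of modulus $r(x_0)$ and $F$ to the others. Choose norms and numbers $\theta<\theta'$, with $\theta'>e^{-\varepsilon/2}r(x_0)$, such that $|M(x_0)v|\ge\theta'|v|$ on $E$ and $|M(x_0)v|\le\theta|v|$ on $F$. Every matrix close to $M(x_0)$ preserves the cone $|v_F|\le|v_E|$. On this cone it multiplies $|v_E|$ by at least $e^{-\varepsilon/2}r(x_0)$. Compactness gives the partition. ∎

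## 3 Theoretical results

We express all large minors as products of matrices of fixed size, and then show that cancellation in these products is exceptional. For constant coefficients, the underlying determinant formula is due to Widom [10]; see [19] for singular outer blocks. Cutting the matrix into nearly Toeplitz pieces and letting the noise act at the cuts is close in spirit to [9].

### 3.1 Minors as products

Write $\Lambda^l$ for the $l$th exterior power of $\mathbb C^D$. Let $C$ be a $(D+N)\times N$ matrix with columns $c_1,\dots,c_N$, and let $I,J\subset\{1,\dots,N\}$.

Given $\omega\in\Lambda^l$, regard $\mathbb C^D$ as the span of $e_1,\dots,e_D$ in $\mathbb C^{D+N}$ and expand $\omega\wedge\bigwedge_{\nu\notin J}c_\nu$ in the standard basis. Keep the terms whose factors among $e_1,\dots,e_N$ are exactly the $e_\mu$ with $\mu\notin I$. Delete these factors and lower the remaining indices by $N$. This defines a linear map
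$$\mathcal T_{I,J}(C):\Lambda^l\to\Lambda^{l+|I|-|J|}.$$
We write $\mathcal T(C)$ if $I=J=\emptyset$.

Extend $T_n$ by zero block rows $-k,\dots,-1$ and $n,\dots,n+m-1$. Let $C_j$ consist of the block rows $j-k,\dots,j+m$ of block column $j$, and put $\omega_0=e_1\wedge\dots\wedge e_q$.

A minor is a coefficient of the exterior product of the retained columns. Start this product with the unit vectors of the rows of negative index, which give $\omega_0$, and append the block columns in order. Block row $j-k$ is not met by any block column after the $j$th. Hence every minor of $T_n$ equals
$$\pm\big\langle\mathcal T_{I_{n-1},J_{n-1}}(C_{n-1})\cdots\mathcal T_{I_0,J_0}(C_0)\,\omega_0,\ \omega_*\big\rangle. \tag{3.1}$$
Here $J_j$ lists the deleted columns of block $j$, and $I_j$ the deleted rows of block $j-k$. The vector $\omega_*$ is the product of those $e_1,\dots,e_q$ which correspond to retained rows in the last $k$ blocks.

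**Lemma 3.1.** *Let $A$ be regular and $0\le l\le D$.*

(a) *If $C$ has the blocks $A_{-k}(x),\dots,A_m(x)$, then $\mathcal T(C)$ has spectral radius $g_l(x)$ on $\Lambda^l$.*

(b) *The products $\mathcal T(C_b)\cdots\mathcal T(C_1)$, where the $C_\nu$ have entries in $\{0,1\}$, span all linear maps of $\Lambda^l$.*

(c) *If $l<D$, then each of the maps $\mathcal T_{\{1\},\emptyset}(C):\Lambda^l\to\Lambda^{l+1}$ and $\mathcal T_{\emptyset,\{1\}}(C):\Lambda^{l+1}\to\Lambda^l$ is nonzero for some $C$ with entries in $\{0,1\}$.*

*Proof.* Suppose that the top block $C^{\rm top}$ of $C$ is invertible. For $v\in\mathbb C^D$, subtract the combination of columns of $C$ that cancels the first $N$ coordinates, and call the remaining coordinates $\Phi v$. Such subtractions do not change the exterior product with $c_1\wedge\dots\wedge c_N$. Therefore
$$\mathcal T(C)=\pm\det(C^{\rm top})\,\Lambda^l\Phi. \tag{3.2}$$

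(a) Assume first that both outer blocks are invertible. Identify $\mathbb C^D$ with the vector polynomials of degree below $b$. Then $\Phi v=(v(t)-S(x,t)S(x,0)^{-1}v(0))/t$. This is a block companion matrix with eigenvalues $1/z_i(x)$. By (3.2), the spectral radius is $|\det S(x,0)|/|z_1\cdots z_l|=g_l(x)$.

In general, approximate $C$ by matrices with invertible outer blocks. Then $l_0$ roots tend to zero and $D-l_1$ roots tend to infinity. The product of the latter with the leading coefficient tends to $\pm d(x)$. Continuity of the spectral radius gives the claim.

(b) The product is affine in each entry. So we may allow arbitrary complex entries without changing the span. Place $C_1,\dots,C_b$ side by side, each one block lower than its predecessor. The resulting $2D\times D$ matrix has an arbitrary block lower triangular top half $P$ and an arbitrary block upper triangular bottom half $Q$. If $P$ is invertible, then $\Phi_b\cdots\Phi_1=-QP^{-1}$, and these matrices are dense in $\mathbb C^{D\times D}$. By (3.2), the span therefore contains $\Lambda^lX$ for every $X$. The $l\times l$ minors of $X$ are linearly independent polynomials, which proves (b).

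(c) For the first map take $\omega=e_2\wedge\dots\wedge e_{l+1}$ and $c_\nu=e_{l+1+\nu}$. For the second take $\omega=e_1\wedge\dots\wedge e_{l+1}$ and $c_\nu=e_{l+\nu}$. ∎

We call the finitely many products in (b) *junctions*. Every rank one map of norm one is a linear combination of junctions with bounded coefficients. Hence there is $c>0$ such that, for all $v\in\Lambda^l$ and all linear maps $X$ defined on $\Lambda^l$,
$$\max_{Y\text{ junction}}\|XYv\|\ge c\,\|X\|\,\|v\|. \tag{3.3}$$

### 3.2 Sequences without cancellation

We say that $\{T_n\}$ is *free of cancellation* if, for all $M\in\mathbb N$ and $\varepsilon>0$, the following holds for large $n$. Overwriting at most $M$ band entries by zeros and ones increases the modulus of no minor of order at least $nN-M$ by more than a factor $e^{\varepsilon n}$.

**Theorem 3.2.** *Let $\{T_n\}$ be a band sequence with regular symbol $A$. If it is free of cancellation, then for every fixed $j\ge1$*
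$$\lim_{n\to\infty}\frac{\log|\det T_n|}{n}=G(A),\qquad\lim_{n\to\infty}\frac{\log\sigma_j(T_n)}{n}=-\big(\Gamma_j(A)-\Gamma_{j-1}(A)\big). \tag{3.4}$$
*In particular, $n^{-1}\log\kappa(T_n)\to\Gamma_1(A)$.*

*Proof.* For $j\ge0$, let $P_j$ be the product of the $nN-j$ largest singular values. Let $\Delta_j$ be the largest modulus of a minor of order $nN-j$. Then $\Delta_j\le P_j\le(nN)^j\Delta_j$. Since $P_0=|\det T_n|$ and $\sigma_j=P_{j-1}/P_j$, it suffices to prove that $n^{-1}\log P_j\to G+\Gamma_j$.

*Upper bound.* In (3.1), at most $2j+2L$ factors involve a deletion or one of the first or last $L$ block columns. These factors are uniformly bounded. Between them, the degree $l$ is constant, and Lemmas 2.2(a) and 3.1(a) apply.

The degree starts at $q$, rises by one for each deleted row, and falls by one for each deleted column. As a function of $x$, extended by $q$, it therefore has variation at most $2j$. Replace degrees outside $\{l_0,\dots,l_1\}$ by the nearest value in this set. This increases $g_l$ and does not increase the variation. Lemma 2.1 now gives
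$$\limsup_{n\to\infty}n^{-1}\log\Delta_j\le G+\Gamma_j+O(\varepsilon),$$
with $\varepsilon>0$ arbitrary.

*Lower bound.* Take a step function $l(x)$ as in Lemma 2.1, with variation $2j'\le2j$. Choose a partition that contains its jumps and for which Lemma 2.2(b) holds in all degrees $l_0,\dots,l_1$. We overwrite a bounded number of block columns, as follows.

- The first and last $L$ block columns are replaced by those of the identity matrix. The corresponding maps $\mathcal T$ send $\omega_0$ to $\pm\omega_0$.
- At each partition point, including $0$ and $1$, we place a junction.
- For each unit step of $l(x)$ at that point, we append a nonzero map from Lemma 3.1(c), followed by another junction.

The steps delete $j'$ rows and $j'$ columns. By (3.1), the resulting minor of the overwritten matrix has the form
$$\pm X_KY_KX_{K-1}\cdots X_1Y_1X_0,$$
where $K$ does not depend on $n$ and the $Y_\nu$ are junctions. Here $X_0$ is a fixed nonzero vector and $X_K$ a fixed nonzero functional. Every other $X_\nu$ is either a fixed nonzero step map or the untouched product over one interval of the partition.

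Choose $Y_1,Y_2,\dots$ successively by (3.3). By Lemma 2.2(b), the minor then has modulus at least
$$c^K\prod_\nu\|X_\nu\|\ge\exp\Big(n\int_0^1\log g_{l(x)}(x)\,dx-2\varepsilon n\Big)$$
for large $n$. Freedom of cancellation transfers this bound to the same minor of $T_n$, at the cost of a factor $e^{-\varepsilon n}$. Finally, $P_j\ge P_{j'}/\|T_n\|^{j-j'}$. Let $\varepsilon\to0$ and take the supremum over $l(x)$. ∎

**Remark 3.3.** For constant symbols, the positive rates in (3.4) are the numbers $|\log|z_l||$ of the misplaced roots. For variable symbols, $\Gamma_1$ need not be attained on an interval where the root is misplaced throughout: two such intervals merge if the decay between them is weak enough. This is the mechanism behind the persistence bars in [8].

### 3.3 Almost every symbol

**Lemma 3.4.** *Let $T_n$ be random band matrices whose entries are almost surely uniformly bounded. Suppose that for each band entry $X$ of $T_n$ there is a $\sigma$-algebra $\mathcal F$, with respect to which all other entries are measurable, such that*
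$$\mathbb P(|X-z|\le\xi\mid\mathcal F)\le\xi\,e^{o(n)}\qquad(z\in\mathbb C,\ \xi>0),$$
*with a deterministic $o(n)$ independent of $X$. Then $\{T_n\}$ is almost surely free of cancellation.*

*Proof.* Fix $M$ and $\varepsilon$. Choose a minor of order at least $nN-M$, an overwriting of fewer than $M$ entries, and a further band entry $X$. There are only polynomially many such choices.

The minor after overwriting is $\Delta=\alpha X+\beta$, where $\alpha,\beta$ are $\mathcal F$-measurable. Hence
$$\mathbb P\big(|\Delta|<e^{-\varepsilon n}|\alpha|\big)\le e^{-\varepsilon n+o(n)}.$$
By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$. Overwriting $X$ then changes $\Delta$ by at most $(1+|X|)|\alpha|\le Ce^{\varepsilon n}|\Delta|$. Iterate this $M$ times. Since $\varepsilon$ is arbitrary, the claim follows. ∎

The following theorem is our main result.

**Theorem 3.5.** *The limits (3.4), and hence (1.3), hold almost surely in each of the following situations.*

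(a) *The symbol $A$ is regular, and $T_n$ is obtained from a band sequence with symbol $A$ by adding to all band entries independent variables uniform on $[-\eta_n,\eta_n]$. Here $\eta_n\to0$ and $\log\eta_n=o(n)$.*

(b) *We have $T_n=T_n(A)$ with*
$$A(x,t)=A^0(x,t)+\sum_{\nu\ge0}c_\nu\cos(\pi\nu x)\sum_{s=-k}^m\Xi_{\nu,s}t^s,$$
*on the event that $A$ is regular. Here $A^0$ is any continuous symbol, and the matrices $\Xi_{\nu,s}$ have independent standard Gaussian entries, all real or all complex. The numbers $c_\nu>0$ satisfy $\sum\nu c_\nu<\infty$ and $\log c_\nu=o(\nu)$.*

*In the complex case of (b), $A$ is almost surely regular if $A^0$ is continuously differentiable.*

For example, $c_\nu=e^{-\sqrt\nu}$ gives a $C^\infty$ perturbation.

*Proof.* Part (a) follows directly from Lemma 3.4 and Theorem 3.2.

In (b), the series converges almost surely in $C^1$. Let $X$ be the value at $j/n$ of one scalar coefficient function. The discrete cosine transform gives numbers $|\beta_\nu|\le2/n$ with
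$$\sum_{\nu=0}^n\beta_\nu\cos(\pi\nu i/n)=\delta_{ij}\qquad(0\le i\le n).$$
Decompose the Gaussian sequence of that coefficient function into its component along the vector $(\beta_\nu/c_\nu)_{\nu\le n}$ and the orthogonal remainder. Let $\mathcal F$ be generated by this remainder and by the other Gaussian sequences.

The first component influences no entry of $T_n$ except $X$. Given $\mathcal F$, the entry $X$ is therefore Gaussian with standard deviation
$$\|(\beta_\nu/c_\nu)\|^{-1}\ge\tfrac13\min_{\nu\le n}c_\nu=e^{-o(n)}.$$
Lemma 3.4 and Theorem 3.2 apply.

For the last assertion, write $A_m(x)=B(x)+c_0\Xi_{0,m}$ and condition on $B$. The singular complex matrices form a set $Z$ of real codimension two. Since $B$ is Lipschitz, $\bigcup_x(Z-B(x))$ has measure zero. Thus $A_m(x)$ is almost surely invertible for all $x$, and the same holds for $A_{-k}(x)$. ∎

**Corollary 3.6.** *In either situation of Theorem 3.5, suppose that $k,m\ge1$ and that $A_{-k}(x)$, $A_m(x)$ are invertible for all $x$. Then, almost surely,*
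$$n^{-1}\log\|(T_n-\lambda I)^{-1}\|\to\Gamma_1(A-\lambda I)\quad\text{for almost every }\lambda\in\mathbb C.$$
*Moreover, the normalized eigenvalue counting measures of $T_n$ converge weakly to $(2\pi N)^{-1}\Delta_\lambda G(A-\lambda I)$.*

*Proof.* For each $\lambda$, the symbol $A-\lambda I$ is regular and $T_n-\lambda I$ satisfies the hypothesis of Lemma 3.4. By Fubini's theorem, almost surely (3.4) holds for almost every $\lambda$.

The functions $(nN)^{-1}\log|\det(T_n-\lambda I)|$ are potentials of probability measures supported in a fixed disk, so they are bounded in $L^2_{\rm loc}$. They therefore converge in $L^1_{\rm loc}$, and we apply the Laplacian. ∎

The limit is the average over $x$ of the measures of Hirschman [11] and Widom [10] for the frozen symbols. For real Jacobi matrices such averaging is classical [12].

### 3.4 Analytic symbols

Let $U=\{x\in\mathbb C:\operatorname{dist}(x,[0,1])<r\}$ with $0<r\le1/2$, and put
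$$M^0(x)=\operatorname{diag}\big(e^{x-1/2},\,-e^{1/2-x}\big).$$

**Theorem 3.7.** *There is $\varepsilon_0>0$ with the following property. Let $A=A_0+A_1t$ have coefficients that are holomorphic in $U$ and uniformly within $\varepsilon_0$ of $I$ and $-M^0$ there. Then $A$ is regular and*
$$\limsup_{n\to\infty}n^{-1}\log\kappa(T_n(A))<\Gamma_1(A).$$

*Proof.* We use Neishtadt's iteration with shrinking domains [14]. Put $M=-A_1A_0^{-1}$. Up to bounded factors, the nonzero blocks of $T_n(A)^{-1}$ are the products $M((i-1)/n)\cdots M(j/n)$. The roots $z_l$ are the reciprocal eigenvalues of $M$. Hence $A$ is regular and
$$\Gamma_1(A)=\int_0^1|x-\tfrac12|\,dx+O(\varepsilon_0)=\tfrac14+O(\varepsilon_0).$$

Write $M=\Theta+E$ with $\Theta$ diagonal and $E$ off-diagonal, where $\|E\|\le\varepsilon=O(\varepsilon_0)$. The diagonal entries of $\Theta$ differ by at least $1$. So $Y\Theta-\Theta Y=E$ has a holomorphic off-diagonal solution with $\|Y\|\le\varepsilon$. With $Y_+(x)=Y(x+1/n)$ we have
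$$(I+Y_+)^{-1}M(I+Y)=\Theta+(I+Y_+)^{-1}\big((Y-Y_+)\Theta+EY\big).$$
Decrease $r$ by $K/n$. By Cauchy's estimate, the last term is at most $C(1/K+\varepsilon)\varepsilon$. This is at most $\varepsilon/2$ for a fixed large $K$ and small $\varepsilon_0$.

Repeat this step $\nu=\lfloor rn/(2K)\rfloor$ times. The accumulated transformations and their inverses remain bounded, and they telescope in the products. On $[0,1]$ we arrive at a diagonal part $\Theta=M^0+O(\varepsilon_0)$ and an off-diagonal part $E=O(2^{-\nu})$.

Now expand a product of the matrices $\Theta+E$. The purely diagonal term is at most $Ce^{n(1/8+O(\varepsilon_0))}$. The other terms together are at most $Cn2^{-\nu}e^{n(1/4+O(\varepsilon_0))}$. Since $K$ does not depend on $\varepsilon_0$, both rates are below $\Gamma_1(A)$ for small $\varepsilon_0$. ∎

Take $A^0=I-tM^0$ and $c_\nu=e^{-a\nu}$ in Theorem 3.5(b), with any $a>0$, and let $r<a/\pi$. Then $A$ falls under Theorem 3.7 with positive probability. So the condition $\log c_\nu=o(\nu)$ cannot be relaxed to $\log c_\nu=O(\nu)$.

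## 4 Individual band sequences

In this section nothing is random, and $\{T_n\}$ is a band sequence with regular symbol $A$. Two devices are used repeatedly.

The first is a weight. For continuous $R:[0,1]\to(0,\infty)$, put $w_j=\prod_{i<j}R(i/n)$ and $W=\operatorname{diag}(w_jI)$. Then $WT_nW^{-1}$ is a band sequence with symbol $A(x,R(x)t)$.

The second is *passing to the limit at an index $j_n$*, as in the method of limit operators [16]. We translate $j_n$ to zero and extract a subsequence along which $j_n/n$ and all components of the vectors converge. Away from the two ends, approximate solutions then become solutions of a frozen recurrence on $\mathbb Z$.

### 4.1 Lower bounds

**Theorem 4.1.** *Let $I\subset[0,1]$ be an open interval. Suppose that $q<l\le l_1$ and $|z_l|<|z_{l+1}|$ on $I$, or that $l_0<l\le q$ and $|z_{l-1}|<|z_l|$ on $I$. Then*
$$\liminf_{n\to\infty}n^{-1}\log\kappa(T_n)\ge\int_If_l(x)\,dx.$$
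*In particular, $\kappa(T_n)$ grows at least exponentially whenever $\Gamma_1(A)>0$.*

*Proof.* Reversing the order of the blocks interchanges the two cases, so let $l>q$. Take $[x_1,x_2]\subset I$ and a weight with $|z_l|<R<|z_{l+1}|$ on $[x_1,x_2]$. Put $\alpha=\lceil x_1n\rceil$ and $\beta=\lfloor x_2n\rfloor$. Write $v=Wu$ and $V_j=(v_j,\dots,v_{j+b-1})$.

If $(T_nu)_i=0$ for $\alpha+m\le i<\beta+m$, then for large $n$
$$\max_{\alpha\le j\le\beta}|v_j|\le C(|V_\alpha|+|V_\beta|). \tag{4.1}$$
Otherwise, normalize the maximum to one, restrict $v$ to $\alpha+b\le j<\beta$, and pass to the limit at a maximizing index. This produces a nonzero bounded solution on $\mathbb Z$ for a symbol without roots on the unit circle, which is impossible.

Let $\mathcal V_n$ be the space of vectors $u$ supported in $j\ge\alpha$ with $(T_nu)_i=0$ for $i\ge\alpha+m$. Its dimension is at least $mN$, and
$$\|T_nu\|\le C|V_\alpha|/w_\alpha\qquad(u\in\mathcal V_n).$$
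We may ignore those $n$ for which $T_n$ is singular. Then $u\mapsto V_\alpha$ is injective on $\mathcal V_n$.

Suppose that, for infinitely many $n$, all $u\in\mathcal V_n$ satisfy $|V_\beta|\le|V_\alpha|$. Choose $mN$ elements with orthonormal $V_\alpha$. By (4.1) we can pass to the limit at $\alpha$. We obtain $mN$ independent bounded solutions of the weighted frozen recurrence on the half-line. But by Subsection 2.2, that space has dimension $D-l<mN$.

So for large $n$ some $u\in\mathcal V_n$ has $|V_\beta|>|V_\alpha|$. This gives $\|T_n^{-1}\|\ge cw_\alpha/w_\beta$. Now let $R$ approach $|z_l|$ and let $[x_1,x_2]$ exhaust $I$.

If $\Gamma_1>0$, we may assume that $f_{q+1}(x_0)>0$ for some $x_0$. Take the largest $l$ with $|z_l(x_0)|=|z_{q+1}(x_0)|$ and a short interval $I$ near $x_0$. ∎

### 4.2 Upper bounds

Assume that the entries in the first and last $L$ block columns converge. Seen from its two corners, $T_n$ then converges entrywise to infinite matrices $T^{\rm left}$, indexed by $j\ge0$, and $T^{\rm right}$, indexed by $j\le0$. The following hypothesis is of the type introduced in [15].

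**(E)** We have $|z_q(x)|<|z_{q+1}(x)|$ on $[0,1]$. Neither $T^{\rm left}u=0$ nor $T^{\rm right}u=0$ has a nonzero solution with $u_j=O(R^{-j})$, where $R$ lies strictly between these two moduli at $x=0$ and $x=1$, respectively.

By Subsection 2.2, the choice of $R$ in the gap does not matter.

**Theorem 4.2.** *Assume (E), and let $R$ be continuous with $|z_q|<R<|z_{q+1}|$. For large $n$, the matrix $T_n$ is invertible and*
$$\|(T_n^{-1})_{ij}\|\le Cw_j/w_i. \tag{4.2}$$
*Consequently, $\limsup n^{-1}\log\kappa(T_n)\le\Gamma_1(A)$.*

*Proof.* For large $n$, the matrices $WT_nW^{-1}$ are uniformly bounded below in the maximum norm. Otherwise, passing to the limit at a largest component gives a nonzero bounded solution of a weighted problem on $\mathbb Z$ or on one of the two half-lines. All three cases are excluded by (E). This proves (4.2).

For $i\ge j$, choose $R$ close to $|z_{q+1}|$, or large if $q=l_1$. For $i<j$, choose $R$ close to $|z_q|$, or small if $q=l_0$. Then every block is at most $e^{n(\Gamma_1+\varepsilon)}$ for large $n$. ∎

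**Theorem 4.3.** *Assume (E). Let $A$ be Lipschitz in $x$, and let the maximum in (2.1) be $O(1/n)$. Suppose that $|z_q|<1\le|z_{q+1}|$ on $[0,1]$, that the roots on the unit circle are simple, and that their number does not depend on $x$. Then the entries of $T_n^{-1}$ are uniformly bounded for large $n$, and $\kappa(T_n)=O(n)$.*

*Proof.* Fix a constant $R$ with $\max|z_q|<R<1$. Let $u$ be a column of $T_n^{-1}$ belonging to block $j_0$, and put $\mu_i=\max_{j\le i}|u_j|$. By (4.2), $|u_j|\le CR^{j_0-j}$. Thus $\mu_i$ is bounded as long as $i-j_0$ is bounded above.

Each unimodular root is a Lipschitz function $z(x)$. Choose a Lipschitz unit row vector $y(x)$ with $y(x)S(x,z(x))=0$, and write
$$y(x)S(x,t)=(t-z(x))\,Y(x,t).$$
With the shift $(Zu)_j=u_{j-1}$, define the amplitude $\alpha_i=(Y(i/n,Z)u)_i$. For $\max(j_0,L)+b<i<n-L$, the equation $(T_nu)_{i-k}=0$ gives
$$\alpha_{i-1}-z(i/n)\alpha_i=O(\mu_i/n).$$
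Let $a_i$ be the largest modulus of all amplitudes with index at most $\min(i,n-L-1)$. Since $|z|=1$, we obtain
$$a_i\le C+\frac Cn\sum_{j\le i}\mu_j. \tag{4.3}$$

We claim that $\mu_i\le C(1+a_i)$. If not, there are $n,j_0,i$ with $|u_i|=\mu_i$ and $\mu_i/(1+a_i)\to\infty$. Then $i-j_0\to\infty$.

Applied to the part of $u$ with indices above $i$, the matrix $T_n$ gives a vector of size $O(\mu_i)$ supported near $i$. So (4.2) yields $|u_{i+j}|\le C\mu_iR^{-j}$ for $j>0$. Pass to the limit with $u/\mu_i$ at $i$. We get a nonzero solution $v$ of a frozen recurrence on $\mathbb Z$ or, after a translation, of $T^{\rm right}v=0$. It is bounded as $j\to-\infty$, and its amplitudes vanish far to the left.

The amplitude of a frozen solution is a multiple of $z^{-j}$, so only the mode $z^{-j}v^0$ contributes to it. The contribution is $Y(x,z)v^0=y\,\partial_tS(x,z)v^0$. This is nonzero for $v^0\ne0$ because the root is simple. Hence $v$ contains no unimodular modes, and $v_j=O(R^{-j})$ as $j\to-\infty$.

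On the half-line, this contradicts (E). On $\mathbb Z$ we also have $v_j=O(R^{-j})$ as $j\to+\infty$, which forces $v=0$. The claim is proved. Together with (4.3) and Gronwall's inequality, it bounds $\mu_i$ uniformly. ∎

**Remark 4.4.** Simplicity cannot be dropped, and growth between polynomial and exponential does occur. We adapt the familiar rotating Jordan block. Let $Q(x)$ be the rotation by the angle $-x$, let $J=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and let $A=I-tQJQ^{-1}$. Both roots equal $1$ for every $x$. Up to rotations, the blocks of $T_n(A)^{-1}$ are the powers of $Q(-1/n)J$. This matrix has determinant $1$ and trace $2\cos(1/n)+\sin(1/n)$. Therefore $\log\kappa(T_n(A))\sim\sqrt n$.

## 5 Stability of space-time finite element methods

We apply the preceding results to (1.2), with $c$ positive and Lipschitz. The time mesh is $\tau_j=\phi(j/n)$, where $\phi:[0,1]\to[0,T]$ is onto and has a positive Lipschitz derivative.

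For an eigenvalue $\mu$ of the spatial operator, the method uses the form
$$-(u',v')+\mu(c^2u,v)-\delta\mu\sum_eh_e^{2r+2}\big(c^2u^{(r+1)},v^{(r+1)}\big)_{L^2(e)}.$$
The sum is over the elements $e$, of length $h_e$. The functions $u,v$ are splines of degree $p$ and class $C^r$ with $u(0)=0$ and $v(T)=0$. As in [1], we fix the Courant parameter $\rho=\mu/n^2>0$. Let $\mathbf K_n$ be the matrix in the B-spline bases, divided by $n$, and put
$$\varrho(x)=\rho\,\phi'(x)^2c(\phi(x))^2.$$

Neighbouring elements have length ratio $1+O(1/n)$. So $\mathbf K_n$ is a band sequence with error $O(1/n)$ in (2.1) and convergent corner entries. Its symbol is $\phi'(x)^{-1}$ times the uniform-mesh symbol of [1, §5] at the parameter $\varrho(x)$. For $(p,r)=(3,1)$, we append a diagonal entry $1$ to complete the last block. This changes $\kappa$ by at most a bounded factor.

### 5.1 The roots

The determinants below are computed in [1, §5]. We give them up to nonzero factors.

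**Cases $(2,0)$ and $(3,0)$, with $\delta=0$.** Here $k=q=0$ and $\det S=a_0t^2+a_1t+a_0$, with
$$(a_0,a_1)=(\varrho^2+16\varrho+240,\ -6\varrho^2+208\varrho-480),$$
$$(a_0,a_1)=(\varrho^3+30\varrho^2+1080\varrho+25200,\ 8\varrho^3-1080\varrho^2+23040\varrho-50400),$$
respectively. Put $y=-a_1/a_0$.

**Case $(3,1)$.** Here $k=1$, $q=2$, and $\det S=t^3H(t+1/t)$ for a quadratic polynomial $H$ with leading coefficient
$$a_0=-\big(302400\delta^2\varrho^2-20160\delta\varrho+1260\big)-720\delta\varrho^2-\varrho^2-48\varrho<0.$$
With $P=10+(120\delta-1)\varrho$ and $Q=42+(2520\delta-1)\varrho$, one has
$$H(2)=120\varrho Q,\qquad H(-2)=-24\big((1680\delta-17)\varrho+168\big)P.$$
For $\delta=0$,
$$H(\xi)=a_0\xi^2+(72\varrho^2-768\varrho+10080)\xi-260\varrho^2+6768\varrho-15120.$$
Then $H(4)>0$ and the sum of the roots is positive. So the roots $y<y'$ of $H$ satisfy $y'>\max(2,|y|)$. For $\delta\ge17/1680$, the signs of $H(\pm2)$ give $-2<y<2<y'$.

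In all these cases the symbol is regular, $|z_q|<|z_{q+1}|$, and $z_{q+1},z_{q+2}$ are the solutions of $t+1/t=y$. For $(3,1)$ we also have $0<z_2<1$. Define
$$\chi(\varrho)=\operatorname{arcosh}\max(1,|y|/2),\qquad\text{so that}\qquad\Gamma_1=\int_0^1\chi(\varrho(x))\,dx.$$
For $\delta=0$, the *pass set* $\{|y|<2\}$ is as follows. The *stop set* $\{|y|>2\}$ is the complement of its closure in $(0,\infty)$.

| $(p,r)$ | pass set |
|---|---|
| $(2,0)$ | $(0,10)\cup(12,60)$ |
| $(3,0)$ | $(0,90-2\sqrt{1605})\cup(10,42)\cup(60,90+2\sqrt{1605})$ |
| $(3,1)$ | $(0,168/17)\cup(10,42)$ |

### 5.2 The boundary rows

**Lemma 5.1.** *Condition (E) holds in the three cases with $\delta=0$, and for $(3,1)$ with $\delta\ge17/1680$.*

*Proof.* For $r=0$, the matrix $T^{\rm left}$ is block triangular with invertible diagonal blocks. At the right end, there are no modes with $|z|<R$ and no finitely supported solutions. So let $(p,r)=(3,1)$.

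The limit problems concern $C^1$ cubic splines with integer knots and the form
$$\mathfrak k(u,v)=\int\big(-u'v'+\varrho uv-\varrho\delta u''v''\big).$$
In the Hermite basis of nodal values and slopes, the interior equations form a three-term recurrence. Its outer blocks have determinant $-a_0/25200\ne0$. Hence its solutions are exactly the sums of the modes of $z_2,\dots,z_5$.

Put $z=z_2$, and let $w\neq0$ be the mode on $[0,\infty)$ with $w(\tau+1)=zw(\tau)$. Let $\psi$ be the Hermite basis function with $\psi'(0)=1$. We claim that
$$\mathfrak k(w,\psi)\ne0. \tag{5.1}$$

Suppose not. By the slope equation at the knot $1$, the restriction of $w$ to the first element is then $\mathfrak k$-orthogonal to all cubics vanishing at both ends. Center this element at the origin. Those cubics are spanned by $\psi_2=\tau^2-\frac14$ and $\psi_3=\tau^3-\frac\tau4$. On the element, even and odd functions are orthogonal, and
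$$\mathfrak k(1,1)=\varrho,\qquad\mathfrak k(1,\psi_2)=-\frac\varrho6,\qquad\mathfrak k(\psi_2,\psi_2)=-\frac P{30},$$
$$\mathfrak k(\tau,\tau)=\frac\varrho{12}-1,\qquad\mathfrak k(\tau,\psi_3)=-\frac\varrho{120},\qquad\mathfrak k(\psi_3,\psi_3)=-\frac Q{840}.$$
Therefore $w=\alpha(P-5\varrho\psi_2)+\beta(Q\tau-7\varrho\psi_3)$ there. Continuity of the value and of the slope, and the remaining nodal equation, read
$$\begin{aligned}(1-z)P\,\alpha+\tfrac12(1+z)Q\,\beta&=0,\\ -5\varrho(1+z)\,\alpha+(1-z)\big(Q-\tfrac72\varrho\big)\beta&=0,\\ (1+z)\tfrac{\varrho}{12}(6P+5\varrho)\,\alpha+(1-z)\big(Q(\tfrac\varrho{12}-1)+\tfrac{7\varrho^2}{120}\big)\beta&=0.\end{aligned}$$
With $\nu=120\delta$, the determinant of the last two equations is
$$-\tfrac14(1-z^2)\varrho^2\big(14(6\nu-1)+\varrho(42\nu^2+19\nu+1)\big).$$
In our range it vanishes only for $\delta=0$, $\varrho=14$. There the first two equations have determinant $84(1-z)^2+980(1+z)^2>0$. Hence $w=0$, a contradiction, and (5.1) follows.

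At the right end, an admissible solution is a multiple of the reflection of $w$. The reflection of $\psi$ is a test function, so (5.1) forces the multiple to vanish.

At the left end, let $u=O(R^{-\tau})$ satisfy $u(0)=0$ and $\mathfrak k(u,v)=0$ for all compactly supported splines $v$. Since $z<R$, we may test with $w$. By symmetry,
$$0=\mathfrak k(u,w)=\mathfrak k(w,u)=u'(0)\,\mathfrak k(w,\psi).$$
Thus $u'(0)=0$. The two equations at the knot $0$ and the invertibility of the outer blocks now give $u=0$ knot by knot. ∎

### 5.3 Conditioning on graded meshes

**Theorem 5.2.** *Let $\phi$, $c$ and the fixed number $\rho>0$ be as above. In (a) and (b), let $\delta=0$ and $(p,r)\in\{(2,0),(3,0),(3,1)\}$.*

(a) *If $\varrho([0,1])$ lies in the pass set, then $\kappa(\mathbf K_n)=O(n)$.*

(b) *If $\varrho$ meets the stop set, then $\kappa(\mathbf K_n)$ grows exponentially. More precisely, for every interval $I$ on which $\varrho$ stays in the stop set,*
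$$\int_I\chi(\varrho(x))\,dx\le\liminf_{n\to\infty}\frac{\log\kappa(\mathbf K_n)}n\le\limsup_{n\to\infty}\frac{\log\kappa(\mathbf K_n)}n\le\int_0^1\chi(\varrho(x))\,dx.$$
*The limit exists and equals the right side if the preimage of the stop set is a single interval. Under the noise of Theorem 3.5(a), it does so almost surely for any preimage.*

(c) *For the stabilized scheme with $(p,r)=(3,1)$ and $\delta\ge17/1680$, we have $\kappa(\mathbf K_n)=O(n)$ for every such $\phi$, $c$ and $\rho$.*

*Proof.* Condition (E) holds by Lemma 5.1. In (a) and (c), there are exactly two unimodular roots for every $x$, and they are simple. So Theorem 4.3 applies.

In (b), we have $|z_{q+1}|<1<|z_{q+2}|$ on $I$. The bounds follow from Theorems 4.1 and 4.2, and the last assertion from Theorem 3.5(a). ∎

The constants in (a) and (c) may depend on $\rho$. Part (b) shows that grading can destroy stability even when the parameter is admissible at both ends. For $(3,1)$, this happens whenever $\varrho$ passes from below $168/17$ to a value in $(10,42)$.

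## 6 Conclusions

For regular symbols we have obtained three kinds of results.

- The exponential rates of the smallest singular values are generically given by (2.2) and (3.4). Analytic symbols can violate this formula stably.
- Exponential growth follows from one misplaced root at one point. At most linear growth follows under the hypotheses of Theorem 4.3.
- For the three wave discretizations of [1] at a fixed Courant parameter, the uniform-mesh thresholds carry over to smoothly graded meshes, with the true boundary rows included.

Several problems remain open. The first is the correct rate for analytic symbols, which presumably involves the branch points of the roots in the complex $x$-plane. A second is to classify the subexponential growth that occurs when $\Gamma_1=0$, of which Remark 4.4 is one instance. On the numerical side, it remains to treat general $(p,r)$, gradings with $\phi'(0)=0$, and bounds uniform in $\rho$.

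## References

1. M. Bogoya, A. Böttcher, M. Ferrari, S. M. Grudsky, S. Serra-Capizzano. Condition numbers of block Toeplitz matrices and stability of space-time IgA approximations for the wave and Schrödinger equations. arXiv:2608.24151, 2026.
2. P. Amodio, L. Brugnano. The conditioning of Toeplitz band matrices. *Math. Comput. Modelling* 23, 1996.
3. A. Böttcher, S. M. Grudsky. Toeplitz band matrices with exponentially growing condition numbers. *Electron. J. Linear Algebra* 5, 1999.
4. G. Barbarino, C. Garoni, S. Serra-Capizzano. Block generalized locally Toeplitz sequences: theory and applications in the unidimensional case. *Electron. Trans. Numer. Anal.* 53, 2020.
5. H. Mascarenhas, B. Silbermann. Sequences of variable-coefficient Toeplitz matrices and their singular values. *J. Funct. Anal.* 270, 2016.
6. L. N. Trefethen, S. J. Chapman. Wave packet pseudomodes of twisted Toeplitz matrices. *Comm. Pure Appl. Math.* 57, 2004.
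7. M. Hager. Instabilité spectrale semiclassique pour des opérateurs non-autoadjoints I: un modèle. *Ann. Fac. Sci. Toulouse Math.* 15, 2006.
8. D. Le Peutrec, F. Nier, C. Viterbo. Bar codes of persistent cohomology and Arrhenius law for $p$-forms. *Astérisque* 450, 2024.
9. A. Basak, E. Paquette, O. Zeitouni. Regularization of non-normal matrices by Gaussian noise: the banded Toeplitz and twisted Toeplitz cases. *Forum Math. Sigma* 7, 2019.
10. H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants. *Adv. Math.* 13, 1974.
11. I. I. Hirschman, Jr. The spectra of certain Toeplitz matrices. *Illinois J. Math.* 11, 1967.
12. A. B. J. Kuijlaars, W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99, 1999.
13. I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials*. Academic Press, 1982.
14. A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 1984.
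15. B. Gustafsson, H.-O. Kreiss, A. Sundström. Stability theory of difference approximations for mixed initial boundary value problems II. *Math. Comp.* 26, 1972.
16. M. Lindner. *Infinite Matrices and their Finite Sections*. Birkhäuser, 2006.
17. M. Ferrari, S. Fraschini. Stability of conforming space–time isogeometric methods for the wave equation. *Math. Comp.* 95, 2026.
18. S. Fraschini, G. Loli, A. Moiola, G. Sangalli. An unconditionally stable space–time isogeometric method for the acoustic wave equation. *Comput. Math. Appl.* 169, 2024.
19. L. Koekenbier, H. Schulz-Baldes. Asymptotic spectra of singular block Toeplitz matrices. arXiv:2612.01216, 2026.
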